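\documentclass[12pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{On the H\"older exponent of the spectral distribution of weighted tree-like expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Goldmakher, Khoury, Miller and Ninsuwan asked how the edges of large regular graphs must be weighted to produce a given limiting spectral distribution. We study how concentrated this distribution can be when the weights are chosen freely, subject only to having absolute value in $[1,M]$. For $d$-regular expanders with $d\geq 3$ and few short cycles, we prove that every limiting distribution is H\"older continuous, with an exponent depending only on $d$, $M$ and the spectral gap. Arbitrary diagonal entries in $[-M,M]$ are allowed, so this is a Wegner-type estimate that uses no randomness. For random $d$-regular graphs we show that the best exponent valid for all such weights is $(1+o(1))\log(d-1)/(2\log M)$ as $M\to\infty$ with $d$ fixed. Without expansion, the best uniform modulus of continuity is logarithmic. The main tool is an isoperimetric inequality for the level sets of the local density of states on the covering tree.
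\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The spectral gap of a $d$-regular graph measures how well the graph is connected; see \cite{HLW} for a survey of expanders. The bulk of the spectrum seems at first to have nothing to do with this. McKay \cite{McK} showed that all sequences of $d$-regular graphs with few short cycles have the same limiting spectral distribution, Kesten's measure, whether or not they expand.

Goldmakher, Khoury, Miller and Ninsuwan \cite{GKMN} attached independent weights with a common law $\mathcal W$ to the edges. The limit $\nu_{d,\mathcal W}$ again does not depend on the graphs. Their work was motivated by an inverse question: which weights produce a prescribed limit, such as the semi-circle? That question suggests choosing the weights with the graph in hand, and asking which limits can then be reached. We show that expansion now matters, because it restricts how many eigenvalues can be forced into a short interval.

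Throughout, $d\geq 3$, $M\geq 1$, and graphs are simple. We use the following notation.

\begin{itemize}
\item $N$, $e(S)$, $\partial S$, $h(S)$: We write $N=|G|$ for the number of vertices of $G$. For a set $S$ of vertices, $e(S)$ is the number of edges inside $S$, and $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$. We put $h(S):=e(S)+|\partial S|$.

\item $\HH(G,M)$: The real symmetric matrices $H$ indexed by the vertices of $G$ such that $1\leq |H_{uv}|\leq M$ for every edge $uv$, $|H_{uu}|\leq M$ for every vertex $u$, and all other entries vanish.

\item Tree-like sequence: A sequence $\{G_i\}$ of $d$-regular graphs with $|G_i|\to\infty$ such that, for each $k$, the number of $k$-cycles in $G_i$ is $o(|G_i|)$.

\item $M$-limit of $\{G_i\}$: A weak limit, along a subsequence, of the empirical eigenvalue distributions of some matrices $H_i\in\HH(G_i,M)$.

\item $\widetilde H$, $\nu_H$: The lift of $H$ to the universal covering tree of $G$ (one tree for each component) is $\widetilde H$. The average over $u\in G$ of the spectral measure of $\widetilde H$ at a lift of $u$ is $\nu_H$.
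\end{itemize}

Our first result says that a spectral gap at either end of the unweighted spectrum forces every weighted limit to be H\"older continuous.

\begin{thm}\label{thm:expander}
Let $\{G_i\}$ be tree-like and let $0<\gamma\leq 1$. Suppose that the adjacency matrix of each $G_i$ has second largest eigenvalue at most $(1-\gamma)d$, or least eigenvalue at least $-(1-\gamma)d$. Then every $M$-limit $\nu$ satisfies, for all $E\in\mathbb R$ and $\eta>0$,
\be\label{eq:holder}
\nu([E-\eta,E+\eta])\ \leq\ 4\eta^{\alpha},\qquad \alpha\ =\ \frac{\gamma}{73\log(3dM)}.
\ee
\end{thm}

For random regular graphs we can find the best exponent to leading order. Call a tree-like sequence \emph{typical} if it has the following two properties.
\begin{itemize}
\item[(T1)] For some $\gamma\in(0,1]$ and all large $i$, the least adjacency eigenvalue of $G_i$ is at least $-(1-\gamma)d$.
\item[(T2)] For each $\epsilon>0$ there is a $c>0$ such that, for all large $i$, every set $S$ of at most $c|G_i|$ vertices has $e(S)\leq(1+\epsilon)|S|$.
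\end{itemize}
Uniformly random $d$-regular graphs satisfy the cycle condition \cite{McK}, condition (T1) \cite{Fr} and condition (T2) \cite[Theorem 4.16]{HLW} with probability tending to one. By diagonalization, after a vanishing proportion of the $d$-regular graphs of each order is discarded, every sequence of the remaining graphs with order tending to infinity is typical.

\begin{thm}\label{thm:random}
Let $\{G_i\}$ be typical and $M\geq 4d$, and set
\be
\alpha_-\ =\ \frac{\log(d-1)}{2\log(10dM)},\qquad \alpha_+\ =\ \frac{\log(d-1)}{2\log(M/(2d))}.
\ee
There are $C_1,c_1>0$, depending only on $d$, $M$ and the constants in {\rm (T1)} and {\rm (T2)}, such that the following hold.
\begin{enumerate}
\item Every $M$-limit $\nu$ satisfies $\nu([E-\eta,E+\eta])\leq C_1\eta^{\alpha_-}$ for all $E$ and all $\eta>0$. (This part holds for every $M\geq1$.)
\item For each $\eta\in(0,1)$ there is an $M$-limit $\nu$, obtained from edge weights in $\{1,M\}$ and zero diagonal, with $\nu([-\eta,\eta])\geq c_1\eta^{\alpha_+}$.
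\item With diagonal entries allowed, there is a single $M$-limit whose distribution function is not H\"older continuous of any order greater than $\alpha_+$.
\end{enumerate}
For fixed $d$, the best exponent valid for all $M$-limits is therefore asymptotic to $\log(d-1)/(2\log M)$ as $M\to\infty$.
\end{thm}

The proof of part (1) also gives the same bound for the measure $\nu_{d,\mathcal W}$ of \cite{GKMN}, for every law $\mathcal W$ supported in $\{1\leq|w|\leq M\}$.

The local structure of the graphs does not suffice for any power law.

\begin{thm}\label{thm:log}
Let $0<\eta<1/2$. Every $M$-limit $\nu$ of every tree-like sequence satisfies, for all $E$,
\be\label{eq:log}
\nu([E-\eta,E+\eta])\ \leq\ \frac{49\log(3dM)}{\log(1/\eta)}.
\ee
Conversely, there is a tree-like sequence of connected graphs, depending on $\eta$, on which edge weights in $\{1,4d\}$ and zero diagonal give a limit with $\nu([-\eta,\eta])\geq c_d/\log(1/\eta)$. Here $c_d>0$ depends only on $d$.
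\end{thm}

Both \eqref{eq:holder} and \eqref{eq:log} come from one inequality, which bounds the modulus of continuity in terms of an isoperimetric profile. It applies to irregular graphs as well.

\begin{thm}\label{thm:profile}
Let $G$ be a finite graph of maximum degree at most $d$. Let $\II:[0,1]\to[0,\infty)$ be a $1$-Lipschitz function such that $h(S)-|S|\geq N\,\II(|S|/N)$ for every set $S$ of vertices. If $H\in\HH(G,M)$, $\eta>0$ and $\mu:=\nu_H([E-\eta,E+\eta])>0$, then
\be\label{eq:profile}
\log\frac{\mu}{4\eta}\ \leq\ 12\log(3dM)\int_0^1\frac{{\rm d}m}{\mu/4+\II(m)}.
\ee
\end{thm}

To see why $h$ appears, give every edge weight $1$, and let the diagonal entry at each $u\in S$ be minus the number of its neighbors in $S$. A vector that is constant on each component of $S$ and zero elsewhere solves $H\psi=0$ except on $\partial S$. There are at least $|S|-e(S)$ components, so $\dim\ker H\geq |S|-h(S)$. Thus a set with $h(S)<|S|$ produces exact degeneracy. Theorem \ref{thm:profile} says that a surplus in the other direction limits approximate degeneracy.

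Earlier bounds of this kind fall into three groups. The first uses randomness. Wegner's estimate \cite{We} averages over independent diagonal entries with a bounded density, and Klein \cite{Kl} obtained a continuous density on the tree inside the band for weak independent disorder. The second group is deterministic and logarithmic. It includes the theorems of Craig and Simon \cite{CS} and Bourgain and Klein \cite{BK} on Euclidean lattices, where the logarithm is optimal already in dimension one \cite{GK}. The bound \eqref{eq:log} is their natural analogue. Hislop and Marx \cite{HM} give logarithmic estimates on the tree for the dependence on the potential.

The third group, and the closest to this paper, concerns atoms. Aomoto \cite{Ao} proved an index formula for the atoms of $\nu_H$ and deduced that there are none when $G$ is regular. Related results are due to Bordenave, Sen and Vir\'ag \cite{BSV}, Salez \cite{Sa}, and Banks, Garza-Vargas and Mukherjee \cite{BGM}. The quantity $|S|-h(S)$ comes from Aomoto's formula, and our Lemma \ref{lem:level} is a version of one side of that formula away from the real axis. For a fixed $H$ the resolvent entries of $\widetilde H$ are algebraic functions \cite{ABS}, but this gives no control as $N\to\infty$. Uniform H\"older bounds are known in the dense, mean-field setting \cite{AEK}. We know of no earlier power-law bound for arbitrary weights on graphs of fixed degree.

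In \S\ref{sec:prelim} we prove the level-set inequality and construct the matchings behind our examples. The theorems are proved in \S\ref{sec:modulus}. Our statements about eigenvalues of finite graphs take $N\to\infty$ before $\eta\to0$, so they say nothing about individual spacings. We also leave open the exact exponent for fixed $M$.

\section{Combinatorial Preliminaries}\label{sec:prelim}

We first pass from a graph to its covering tree.

\begin{lem}[Same Limits]\label{lem:limits}
If $\{G_i\}$ is tree-like and $H_i\in\HH(G_i,M)$, then the empirical eigenvalue distributions of the $H_i$ and the measures $\nu_{H_i}$ have the same subsequential limits.
\end{lem}

\begin{proof}
All these measures are supported in $[-(d+1)M,(d+1)M]$, so it suffices to compare moments. If the ball of radius $k$ about $u$ is a tree, then $(H_i^k)_{uu}$ equals the corresponding diagonal entry of $\widetilde H_i^k$. Only $o(|G_i|)$ vertices fail this condition.
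\end{proof}

An upper bound for $\nu_{H_i}([E-\eta,E+\eta])$ that is continuous in $\eta$ and uniform for large $i$ therefore holds for every $M$-limit.

\subsection{Level sets on the covering tree}\label{sec:level}

Let $G$ have maximum degree at most $d$, and let $H\in\HH(G,M)$. Fix $z=E+{\rm i}\eta$ with
\be\label{eq:z}
0<\eta\leq 1/2,\qquad |z|\leq(d+2)M.
\ee
The second condition follows from the first whenever $\nu_H([E-\eta,E+\eta])>0$. Put $R=(\widetilde H-z)^{-1}$. For a vertex $u$ of the covering tree, define
\be
\psi_u\ :=\ \sqrt\eta\,R\delta_u,\qquad a_u\ :=\ \|\psi_u\|,\qquad \phi_u\ :=\ \psi_u/a_u.
\ee
The resolvent identity and the symmetry of $R$ give $\langle\psi_u,\psi_v\rangle=\im R_{uv}$. In particular $0<a_u^2=\im R_{uu}\leq1/\eta$. Since $a_u$ depends only on the image of $u$ in $G$, we regard it as a function on $G$. We have
\be\label{eq:mass}
\frac{\eta}{N}\sum_{u\in G}a_u^2\ =\ \int\frac{\eta^2\,{\rm d}\nu_H(x)}{(x-E)^2+\eta^2}\ \geq\ \frac12\,\nu_H([E-\eta,E+\eta]).
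\ee
Set
\be
S(\tau)\ :=\ \{u\in G: a_u>e^\tau\},\qquad \sigma(\tau)\ :=\ |S(\tau)|/N,\qquad \ell\ :=\ \log(3dM).
\ee
Let $X$ be an exponential random variable of mean one. It serves only as notation for an average over levels.

\begin{lem}[Level-Set Inequality]\label{lem:level}
Under \eqref{eq:z}, for every $\tau\geq0$,
\be\label{eq:level}
|S(\tau)|\ \geq\ \eta\sum_{u\in S(\tau)}a_u^2\ +\ \E\,h\big(S(\tau+\ell+X)\big).
\ee
\end{lem}

\subsection{Proof of Lemma \ref{lem:level}}

Two examples show that \eqref{eq:level} can be asymptotically an equality. In both we take unit weights and zero diagonal, fix $\tau$, and let $\eta\to0$.
\begin{itemize}
\item A single edge, with $E=1$. Both ends have $\eta a_u^2\to1/2$. The level set contains one edge and has no boundary, and \eqref{eq:level} becomes $2\geq1+1$.
\item A path on three vertices, with $E=0$. The level set consists of the two ends, each with $\eta a_u^2\to1/2$. It contains no edge and has one boundary vertex, and we again get $2\geq 1+1$.
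\end{itemize}

The proof is a double count. Each vertex $u$ of the level set has one unit of mass, $|\phi_u|^2$, which is divided between $u$ and the branches at $u$. An edge inside the level set gives an approximate linear relation among the vectors $\phi_u$, and so does a boundary vertex. The next lemma shows that each relation uses up nearly one unit.

\begin{lem}[Cost of a Relation]\label{lem:relation}
Let $\phi_1,\dots,\phi_k$ be unit vectors in a Hilbert space, and let $P_1,\dots,P_k$ be nonzero orthogonal projections with mutually orthogonal ranges. If $\phi_1$ is within distance $\epsilon$ of the span of $\phi_2,\dots,\phi_k$, then
\be
\sum_{j=1}^k\big(1-\|P_j\phi_j\|^2\big)\ \geq\ 1-\epsilon.
\ee
\end{lem}

\begin{proof}
We may assume $\epsilon<1$. Let $P$ project onto the span of $\phi_2,\dots,\phi_k$. Choose unit vectors $f_j$ in the range of $P_j$ with $|\langle f_j,\phi_j\rangle|=\|P_j\phi_j\|$. For $j\geq2$ we have $\|P_j\phi_j\|^2\leq\|Pf_j\|^2$.

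The projections onto the lines through $\phi_1$ and $P\phi_1$ differ in norm by the sine of the angle between these lines, which is at most $\epsilon$. Hence $\|P_1\phi_1\|^2\leq\|Pf_1\|^2+\epsilon$. Finally, the $f_j$ are orthonormal, so $\sum_j\|Pf_j\|^2\leq\operatorname{Tr}P\leq k-1$.
\end{proof}

\begin{lem}[Relation on an Edge]\label{lem:edge}
If $uv$ is an edge of the covering tree, then $\phi_u$ is within distance $1/(2a_ua_v)$ of the line through $\phi_v$.
\end{lem}

\begin{proof}
Let $w$ be the weight of $uv$, and let $Q$ be the $2\times2$ block of $R$ on $\{u,v\}$. When $u$ and $v$ are deleted from the tree, no component is adjacent to both. The Schur complement formula therefore gives
\be
Q^{-1}\ =\ \begin{pmatrix}\zeta_u&w\\ w&\zeta_v\end{pmatrix},\qquad y_u:=-\im\zeta_u>0,\quad y_v:=-\im\zeta_v>0.
\ee
The Gram matrix of $\psi_u,\psi_v$ is $\im Q=Q^*\operatorname{diag}(y_u,y_v)\,Q$, which has determinant $y_uy_v/|\zeta_u\zeta_v-w^2|^2$. Now
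\be
|\zeta_u\zeta_v-w^2|\ \geq\ |\zeta_v|\,\big|\im(\zeta_u-w^2/\zeta_v)\big|\ =\ y_u|\zeta_v|+\frac{w^2y_v}{|\zeta_v|}\ \geq\ 2|w|\sqrt{y_uy_v}.
\ee
As $|w|\geq1$, the determinant is at most $1/4$. It also equals $a_u^2a_v^2$ times the square of the distance in question.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
For an edge $uv$ of the covering tree, let $T_{v|u}$ be the component containing $v$ when that edge is removed, and put
\be
p_{uv}\ :=\ \sum_{x\in T_{v|u}}|\phi_u(x)|^2.
\ee
This number depends only on the image of the directed edge in $G$. Since $|\phi_u(u)|^2=\eta|R_{uu}|^2/a_u^2\geq\eta a_u^2$, we have
\be\label{eq:budget}
1\ \geq\ \eta a_u^2+\sum_{v\sim u}p_{uv}.
\ee
Write $S=S(\tau)$, $t=e^\tau\geq1$ and $S'=S(\tau+\ell+X)\subseteq S$. For $b>0$,
\be\label{eq:X}
\PP\big(b>e^{\tau+\ell+X}\big)\ =\ \max\{0,\,1-3dMt/b\}.
\ee

Let $uv$ be an edge inside $S$, and lift it to the tree. Apply Lemma \ref{lem:relation} to $\phi_u,\phi_v$ and the coordinate projections onto $T_{u|v},T_{v|u}$. By Lemma \ref{lem:edge},
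\be\label{eq:edgecost}
p_{uv}+p_{vu}\ \geq\ 1-\frac1{2a_ua_v}\ \geq\ \PP(u\in S'\text{ or }v\in S').
\ee
The last step uses $a_u,a_v>1$ and \eqref{eq:X} with $b=\max(a_u,a_v)$.

Next let $v\in\partial S$, let $U$ be the set of its neighbors in $S$, and let $u_1\in U$ maximize $a_u$. Lift $v$ and its neighbors to the tree. Applying $\sqrt\eta R$ to $(\widetilde H-z)\delta_v$ gives
\be
\sum_{u\in U}H_{uv}\psi_u\ =\ \sqrt\eta\,\delta_v-(H_{vv}-z)\psi_v-\sum_{u\sim v,\ u\notin S}H_{uv}\psi_u.
\ee
The right side has norm at most $1+(d+3)Mt+(d-1)Mt\leq3dMt$. Since $|H_{u_1v}|\geq1$, the vector $\phi_{u_1}$ is within distance $3dMt/a_{u_1}$ of the span of the other $\phi_u$ with $u\in U$. The branches $T_{u|v}$, $u\in U$, are disjoint, so Lemma \ref{lem:relation} and \eqref{eq:X} give
\be\label{eq:vertexcost}
\sum_{u\in U}p_{uv}\ \geq\ \PP(v\text{ has a neighbor in }S').
\ee

Sum \eqref{eq:budget} over $u\in S$. Each term $p_{uv}$ belongs to exactly one edge inside $S$ or to exactly one vertex of $\partial S$. By \eqref{eq:edgecost} and \eqref{eq:vertexcost}, the difference $|S|-\eta\sum_{u\in S}a_u^2$ is at least the expectation of
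\be
\#\{\text{edges inside $S$ that meet $S'$}\}\ +\ \#\{v\in\partial S: v\text{ has a neighbor in }S'\}.
\ee
The first term counts the edges inside $S'$, and at least one further edge for each vertex of $\partial S'\cap S$. The second term is $|\partial S'\setminus S|$. Their sum is at least $h(S')$.
\end{proof}

\subsection{Counting edges and neighbors}

To use Lemma \ref{lem:level} we need lower bounds for $h$. The test function in part (3) below is the one behind Trevisan's bipartiteness ratio \cite{Tr}.

\begin{lem}[Surplus]\label{lem:surplus}
Let $G$ be $d$-regular, let $0<\gamma\leq1$, and let $S$ be a set of vertices. Put $s=h(S)-|S|$.
\begin{enumerate}
\item We always have $s\geq0$.
\item If the second largest adjacency eigenvalue is at most $(1-\gamma)d$, then $s\geq\frac\gamma2\min\big(|S|,\big||S|-N/2\big|\big)$.
\item If the least adjacency eigenvalue is at least $-(1-\gamma)d$, then $s\geq\frac\gamma4|S|$.
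\item If $e(S\cup\partial S)\leq(1+\epsilon)|S\cup\partial S|$ with $\epsilon>0$, then $h(S)\geq(d-1-(d+1)\epsilon)|S|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $B=\partial S$, let $O$ be the complement of $S\cup B$, and let $b$ be the number of edges between $B$ and $O$. Subtracting the degree sum over $S$ from that over $B$ gives $d|B|-d|S|=2e(B)+b-2e(S)$. Thus
\be\label{eq:surplus}
ds\ =\ (d-2)e(S)+2e(B)+b,
\ee
which proves (1).

For (2), every edge leaving $O$ ends in $B$, so the variational characterization of the second eigenvalue gives $b\geq\gamma d|O|(N-|O|)/N$. If $|O|\geq N/2$, then $s\geq\gamma|S|/2$. Otherwise $|O|\leq2s/\gamma$. By \eqref{eq:surplus} we have $e(S)\leq3s$, so $|B|-|S|=s-e(S)$ has absolute value at most $2s$. Therefore
\be
\big|N-2|S|\big|\ =\ \big||O|+|B|-|S|\big|\ \leq\ 4s/\gamma.
\ee

For (3), take $f=1_S-1_B$. Then
\be
\gamma d|S|\ \leq\ \sum_{\text{edges }uv}(f(u)+f(v))^2\ =\ 4e(S)+4e(B)+b\ \leq\ 4ds.
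\ee

For (4), exactly $d|S|-e(S)$ edges meet $S$, and all lie inside $S\cup B$. Since $|B|\leq d|S|$, we get $d|S|-e(S)\leq|S|+|B|+(d+1)\epsilon|S|$.
\end{proof}

\subsection{Alternating walks}\label{sec:walks}

Our examples put weight $M$ on a matching and weight $1$ on all other edges. Unmatched vertices then carry approximate null vectors, which interact only along alternating walks. On expanders, a matching that misses many vertices has short augmenting paths; see Lyons and Nazarov \cite{LN} for the bipartite case. We want such paths to be as long as possible.

Let $G$ be $d$-regular. Fix a set $A$ of vertices, called \emph{roots}, and a matching of $G-A$. For $v\notin A$, let $\pi(v)$ be the partner of $v$, or $v$ itself if it has none. Call an edge \emph{light} if it is not in the matching.

\begin{defi}
An \emph{alternating walk of order $n\geq0$} is a sequence $u_0,v_1,u_1,\dots,v_n,u_n,v_{n+1}$ in which each $u_kv_{k+1}$ is a light edge, and $v_k\notin A$ and $u_k=\pi(v_k)$ for $1\leq k\leq n$. Give each root $r$ a positive integer \emph{depth} $j(r)$. The roots are \emph{separated} if every alternating walk from a root $r$ to a root $r'$, possibly equal to $r$, has order greater than $j(r)+j(r')$.
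\end{defi}

Let $K$ be the adjacency matrix of the light edges. Let $\Pi$ have entry $1$ at $(v,\pi(v))$ for each $v\notin A$, and $0$ elsewhere. The next lemma is in the spirit of Halperin's example for the one-dimensional Bernoulli model \cite{ST}.

\begin{lem}[Small Eigenvalues]\label{lem:small}
Suppose the roots are separated. Let $M\geq4d$, $\rho=2d/M$ and $H=M\Pi+K$.
\begin{enumerate}
\item If all depths equal $j$, then $H$ has at least $|A|$ eigenvalues in $[-d\rho^{2j},d\rho^{2j}]$.
\item In general, replace the diagonal entry at each root $r$ by $\frac d2\rho^{2j(r)}$. For every $j$, the new matrix has at least $\#\{r:j(r)=j\}$ eigenvalues in $[-d\rho^{2j},d\rho^{2j}]$.
\end{enumerate}
\end{lem}

\begin{proof}
The block of $H$ on the complement of $A$ is invertible, since there $\Pi^2=1$, while $\|K\|\leq d<M$. Expanding its inverse, we find that the Schur complement on $A$ is
\be
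F\ =\ \sum_{n\geq0}(-M)^{-n}\big[K(\Pi K)^n\big]_{A\times A}.
\ee
The matrix $K(\Pi K)^n$ counts alternating walks of order $n$, and has row sums at most $d^{n+1}$. Let $D=\operatorname{diag}(\rho^{j(r)})$. By separation, the symmetric matrix $D^{-1}FD^{-1}$ has absolute row sums at most
\be
\sum_{n\geq1}d^{n+1}M^{-n}\rho^{1-n}\ =\ d\rho\ \leq\ d/2.
\ee
Hence $-\frac d2D^2\leq F\leq\frac d2D^2$.

In case (1) this gives $\|F\|\leq d\rho^{2j}$. In case (2) the Schur complement is $F+\frac d2D^2$, which lies between $0$ and $dD^2$. By the min-max principle it has at least $\#\{r:j(r)=j\}$ eigenvalues in $[0,d\rho^{2j}]$.

In either case, each vector $f$ on $A$ extends linearly to a vector $\psi$ on $G$ whose image under the full matrix vanishes off $A$. On $A$ that image is the Schur complement applied to $f$. Since $\|\psi\|\geq\|f\|$, the min-max principle for the square of the full matrix finishes the proof.
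\end{proof}

Walks of order $j$ from one root reach about $(d-1)^j$ vertices. We now show that a typical graph has room for a constant times $N(d-1)^{-j}$ separated roots of depth $j$. Walks from different roots must be steered so that they do not meet head-on. We do this with a closure operation of the kind introduced by Hrushovski \cite{Hr}.

\begin{lem}[Many Separated Roots]\label{lem:roots}
Let $\{G_i\}$ be typical. There is a $c_0>0$ such that the following holds for $G=G_i$ and all large $i$. If $n_1,n_2,\dots$ are nonnegative integers with $\sum_jn_j(d-1)^j\leq c_0N$, then there are a set $A$, with $n_j$ roots of depth $j$ for each $j$, and a matching of $G-A$ for which the roots are separated. The matching misses only $o(N)$ vertices of $G-A$.
\end{lem}

\begin{proof}
Take $c$ from (T2) with $\epsilon=1/20$, and call a set \emph{small} if it has at most $cN$ vertices. We choose $c_0$ sufficiently small in terms of $c$, $d$ and $\gamma$. Put
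\be
\Psi(U)\ :=\ e(U)-\tfrac{11}{10}|U|.
\ee
Every small set satisfies $|U|\leq-20\Psi(U)$. Call a small set \emph{closed} if no small superset has larger $\Psi$. Every small set lies in a closed set whose value of $\Psi$ is at least as large: maximize $\Psi$ over its small supersets.

\smallskip
\emph{Step 1: the roots.} All but $o(N)$ balls of radius $20$ induce trees. For small $c_0$ we can therefore choose greedily a set $A$ of size $\sum_jn_j$ whose balls of radius $20$ are disjoint and induce trees. Assign the depths arbitrarily.

We claim that $A$ is closed. Otherwise take a minimal $W$, disjoint from $A$, with $A\cup W$ small and $e(A\cup W)>\frac{11}{10}|W|$. By minimality, each vertex of $W$ has at least two neighbors in $A\cup W$. Each edge from $A$ to $W$ thus continues, without backtracking, to a path with $20$ vertices in $W$. By the choice of $A$ these paths are disjoint in $W$. So at most $|W|/20$ edges join $A$ to $W$. As $e(A)=0$ and $e(W)\leq\frac{21}{20}|W|$, this is a contradiction.

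\smallskip
\emph{Step 2: labelings.} A \emph{labeling} of a set $U\supseteq A$ gives every vertex of $U$ a sign, and makes every vertex of $U\setminus A$ point to one of its neighbors in $G$. Roots are positive and point nowhere. We require two things of each edge inside $U$. Its ends are not both positive. If one end points to the other, then they point to each other and have opposite signs.

We claim that a labeling of a closed set $U$ extends to every small $U'\supseteq U$. We use induction on the size of $W=U'\setminus U$, which we assume is nonempty. Degrees are taken in the graph induced on $U'$. Let $W_2$ and $W_3$ consist of the vertices of $W$ of degree $2$ and of degree at least $3$. Call $P\subseteq W$ \emph{removable} if it is a single vertex of degree at most $1$, or a component of the graph induced on $W_2$ with at least three vertices.

Suppose there is no removable set. Then $W=W_2\cup W_3$. Let $b$ be the number of edges between $W$ and $U$. Because $U$ is closed,
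\be
Y\ :=\ b+\sum_{x\in W_3}(\deg x-2)\ =\ 2\big(e(U')-e(U)\big)-2|W|\ \leq\ |W|/5.
\ee
Each component of $W_2$ has at most two vertices and sends two edges to $W_3\cup U$. Hence $|W_2|\leq b+\sum_{x\in W_3}\deg x\leq3Y$. Also $|W_3|\leq Y$. Thus $|W|\leq\frac45|W|$, which is impossible.

So let $P$ be removable, and label $U'\setminus P$ by induction. Each vertex of $P$ has at most one neighbor in $U'\setminus P$, and no two vertices of $P$ with such a neighbor are adjacent. If a vertex $y\in U'\setminus P$ points to $x\in P$, let $x$ point back and take the sign opposite to that of $y$. Make every other vertex of $P$ negative and let it point outside $U'$, which is possible since $d\geq3$. This is a labeling of $U'$.

\smallskip
\emph{Step 3: exploration.} We maintain a labeled closed set $U$, starting from $A$. To \emph{visit} a vertex $x$, replace $U$ by a closed superset of $U\cup\{x\}$ whose value of $\Psi$ is at least $\Psi(U\cup\{x\})$, and extend the labeling by Step 2. A visit lowers $\Psi$ by at most $11/10$. After $q$ visits we therefore have $|U|\leq22(|A|+q)$.

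For each root of depth $j$, perform $j$ rounds. In the first round, visit the neighbors of the root, which must be negative. Then visit the vertices to which they point, which must be positive and point back. In each later round, do the same from each positive vertex reached in the previous round, using the $d-1$ neighbors to which it does not point.

This takes at most $2d(d-1)^j$ visits for a root of depth $j$. Throughout the process, then, $|A|+q\leq3dc_0N$ and
\be\label{eq:Usize}
|U|\ \leq\ 66dc_0N.
\ee
For small $c_0$ the set $U\cup\{x\}$ is always small, so the process can be completed.

\smallskip
\emph{Step 4: the matching.} Let $U$ be the final set. Since it is closed, no vertex outside $U$ has two neighbors in $U$. Pairing each vertex of $U\setminus A$ with the vertex to which it points thus defines a matching. Let $Z$ consist of $A$ and the matched vertices, so that $U\subseteq Z$ and $|Z|\leq2|U|$.

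We claim that every independent set $S$ in $G-Z$ has at least $|S|$ neighbors outside $Z$. If $|S|\geq4|Z|/\gamma$, this follows from Lemma \ref{lem:surplus}(3). Otherwise $U\cup S\cup\partial S$ is small, by \eqref{eq:Usize} and the choice of $c_0$. Put $B_1=\partial S\cap(Z\setminus U)$ and $B_2=\partial S\setminus Z$. Count the edges at $S$ and the matching edges at $B_1$. Since $U$ is closed,
\be
d|S|+|B_1|\ \leq\ \tfrac{11}{10}\big(|S|+|B_1|+|B_2|\big).
\ee
As $|B_1|\leq d|S|$, we get $11|B_2|\geq(9d-11)|S|\geq16|S|$, which proves the claim.

By a theorem of Tutte \cite{Tu}, a graph in which every independent set $S$ has at least $|S|$ neighbors is spanned by vertex-disjoint edges and cycles. Apply this to $G-Z$. There are only $o(N)$ cycles in the resulting cover, because the sequence is tree-like. Omitting one vertex from each odd cycle, we extend our matching to all but $o(N)$ vertices of $G-A$.

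\smallskip
\emph{Step 5: separation.} Consider an alternating walk of order $n$ from a root $r=u_0$ to a root $r'=v_{n+1}$. By Step 3, $u_k$ is a positive vertex of $U$ for $k\leq\min(n,j(r))$. Reading the walk backwards, $v_{n+1-k}$ is a positive vertex of $U$ for $k\leq\min(n,j(r'))$. If $n\leq j(r)+j(r')$, then for $k=\min(n,j(r))$ both ends of the edge $u_kv_{k+1}$ are positive. A labeling does not allow this.
\end{proof}

\section{The modulus of continuity}\label{sec:modulus}

We first integrate the level-set inequality. The notation is that of \S\ref{sec:level}.

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Put $L=\frac12\log(\mu/(4\eta))$. We may assume $L\geq0$. Then $\eta\leq1/4$, so \eqref{eq:z} holds. For $0\leq\tau\leq L$, \eqref{eq:mass} gives
\be
\frac\eta N\sum_{u\in S(\tau)}a_u^2\ \geq\ \frac\mu2-\eta e^{2\tau}\ \geq\ \frac\mu4.
\ee
Let $J=\mu/4+\II$, $\tau'=\tau+\ell+X$ and $\Delta=\sigma(\tau)-\sigma(\tau')\geq0$. By Lemma \ref{lem:level} and the Lipschitz condition,
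\be
\E\Delta\ \geq\ \E J(\sigma(\tau'))\ \geq\ J(\sigma(\tau))-\E\Delta.
\ee
Thus $\E\Delta\geq J(\sigma(\tau))/2$.

Define $\Theta(\tau)=\int_{\sigma(\tau)}^1{\rm d}m/J(m)$. The Lipschitz condition also gives
\be
\Theta(\tau')-\Theta(\tau)\ \geq\ \int_0^\Delta\frac{{\rm d}s}{J(\sigma(\tau))+s}\ =\ \log\left(1+\frac{\Delta}{J(\sigma(\tau))}\right).
\ee
Consequently
\be
\E\,e^{\Theta(\tau')-\Theta(\tau)}\ \geq\ \frac32\ >\ \frac65e^{1/6}\ =\ \E\,e^{(1+X)/6}.
\ee
For each $\tau\in[0,L]$ there is therefore an $x\geq0$ such that
\be
\Theta(\tau+\ell+x)-\Theta(\tau)\ \geq\ \frac{1+x}6\ \geq\ \frac{\ell+x}{6\ell},
\ee
where we used $\ell\geq1$. Start at $\tau=0$ and take such steps until $L$ is passed. The total increase of $\Theta$ is at least $L/(6\ell)$ and at most $\int_0^1{\rm d}m/J(m)$. This is \eqref{eq:profile}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:expander}]
By Lemma \ref{lem:surplus}, Theorem \ref{thm:profile} applies to each $G_i$ with $\II(m)=\frac\gamma2\min(m,|m-\frac12|)$ or with $\II(m)=\frac\gamma4m$. In the first case split the integral at $1/4$ and $1/2$. Each of the three pieces is at most $\frac2\gamma\log(1+\gamma/\mu)$. In the second case the integral is $\frac4\gamma\log(1+\gamma/\mu)$. Both totals are at most $\frac6\gamma\log(4/\mu)$, so
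\be
\log\frac1\eta\ \leq\ \left(1+\frac{72\ell}\gamma\right)\log\frac4\mu\ \leq\ \frac{73\ell}{\gamma}\log\frac4\mu.
\ee
Thus \eqref{eq:holder} holds for every $\nu_{H_i}$, and by Lemma \ref{lem:limits} it holds for $\nu$.
\end{proof}

The sharp exponent comes from iterating Lemma \ref{lem:level} directly. Once the level sets are small, each step shrinks them by a factor close to $d-1$.

\begin{proof}[Proof of Theorem \ref{thm:random}]
For (1), let $i$ be large, let $H\in\HH(G_i,M)$, and let $z$ satisfy \eqref{eq:z}. Suppose that $\kappa>1$ and $\tau_0\geq0$ are such that $h(S(\tau))\geq\kappa|S(\tau)|$ for all $\tau\geq\tau_0$. Iterating Lemma \ref{lem:level} with independent copies $X_1,X_2,\dots$ of $X$ gives
\be
1\ \geq\ \sigma(\tau_0)\ \geq\ \kappa^n\,\E\,\sigma(\tau_0+n\ell+X_1+\dots+X_n).
\ee
By Markov's inequality, $X_1+\dots+X_n\leq n\log3$ with probability at least $1-1/\log3>1/12$. Since $\sigma$ is nonincreasing,
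\be\label{eq:decay}
\sigma\big(\tau_0+n\log(9dM)\big)\ \leq\ 12\kappa^{-n}.
\ee

Choose $\epsilon>0$ so small that $\kappa_1:=d-1-(d+1)\epsilon$ satisfies $\log\kappa_1\geq2\alpha_-\log(9dM)$, and take the corresponding $c$ from (T2). By Lemma \ref{lem:surplus}(3), we may use \eqref{eq:decay} with $\tau_0=0$ and $\kappa=1+\gamma/4$. This gives a $\tau_1\geq0$, independent of $i$, $H$ and $z$, with $\sigma(\tau_1)\leq c/(d+1)$. By Lemma \ref{lem:surplus}(4), we may then use \eqref{eq:decay} with $\tau_0=\tau_1$ and $\kappa=\kappa_1$. We obtain $\sigma(\tau)\leq Ce^{-2\alpha_-\tau}$ for all $\tau\geq0$, that is,
\be
\frac1N\#\{u:a_u^2>s\}\ \leq\ Cs^{-\alpha_-}\qquad(s\geq1),
\ee
with $C$ independent of $i$, $H$ and $z$. Since $a_u^2\leq1/\eta$ and $\alpha_-<1/2$, \eqref{eq:mass} yields
\be\label{eq:final}
\nu_H([E-\eta,E+\eta])\ \leq\ 2\eta\left(1+C\int_1^{1/\eta}s^{-\alpha_-}\,{\rm d}s\right)\ \leq\ C_1\eta^{\alpha_-}.
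\ee
Taking $C_1\geq2$ covers the cases in which \eqref{eq:z} fails. Lemma \ref{lem:limits} now gives (1). As \eqref{eq:final} holds for every $H$, it can also be averaged over independent weights before taking the limit, which gives the bound for $\nu_{d,\mathcal W}$ stated in the introduction.

For (2), put $\rho=2d/M$, so that $(d-1)^{-1}=\rho^{2\alpha_+}$. Let $j$ be the least positive integer with $d\rho^{2j}\leq\eta$. Lemma \ref{lem:roots} provides $\lfloor c_0N(d-1)^{-j}\rfloor$ separated roots of depth $j$. The matrix in Lemma \ref{lem:small}(1) has edge weights in $\{1,M\}$ and only $o(N)$ nonzero diagonal entries. Setting these entries to zero is a perturbation of rank $o(N)$, which does not change the limits. Any resulting limit satisfies
\be
\nu([-\eta,\eta])\ \geq\ c_0(d-1)^{-j}\ \geq\ c_0(\rho^2\eta/d)^{\alpha_+}.
\ee

For (3), use Lemma \ref{lem:roots} with $n_j=\lfloor\frac12c_0Nj^{-2}(d-1)^{-j}\rfloor$ for all $j\geq1$. The matrix in Lemma \ref{lem:small}(2) belongs to $\HH(G_i,M)$. Any resulting limit satisfies
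\be
\nu([-d\rho^{2j},d\rho^{2j}])\ \geq\ \frac{c_0}{2j^2}\,\rho^{2j\alpha_+}\qquad\text{for every }j\geq1.
\ee
This rules out every H\"older exponent greater than $\alpha_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
By Lemma \ref{lem:surplus}(1), Theorem \ref{thm:profile} applies with $\II=0$. It gives
\be
\mu\log(1/\eta)\ \leq\ 48\ell+\mu\log(4/\mu)\ \leq\ 48\ell+\log4\ \leq\ 49\ell,
\ee
and \eqref{eq:log} follows from Lemma \ref{lem:limits}.

For the example, let $j$ be the least positive integer with $d4^{-j}\leq\eta$, and put $L=4j+3$. Form a $d$-regular multigraph on $\mathbb Z/2L\mathbb Z$ by joining $x$ to $x+1$ with one edge if $x$ is even, and with $d-1$ edges if $x$ is odd. Free groups are residually finite, so this multigraph has finite connected covers $G_i$ with girth tending to infinity. These form a tree-like sequence.

Let the roots be the vertices above $0$ and $L$. They make up a proportion $1/L$ of $G_i$. The other vertices of the base lie on two paths, each with an even number of vertices. Match them along these paths and lift the matching to $G_i$.

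An alternating walk of order $n$ has $2n+1$ edges. If it joins two roots, then by parity one lies above $0$ and the other above $L$. Hence $2n+1\geq L$, that is, $n>2j$. The roots are therefore separated when each has depth $j$. Lemma \ref{lem:small}(1) with $M=4d$ gives matrices with zero diagonal whose limits satisfy
\be
\nu([-\eta,\eta])\ \geq\ \frac1{4j+3}\ \geq\ \frac{c_d}{\log(1/\eta)},
\ee
as claimed.
\end{proof}

\end{document}
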